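# Why Does Short Local Training Fail to Remove Client Drift? Two-Layer Networks Converge to the Center of Client-Side Optima

Claude

*Autonomous unpublished manuscript*

**Abstract.** Federated averaging (FedAvg) trains one model on clients whose optima differ. For strongly convex models, the resulting bias vanishes as local training becomes shorter. This paper shows that two-layer networks behave differently. For local gradient flow from initializations in which the output weights dominate, we prove two results: 1) disagreement among clients gives a lower bound on the growth of the weights, so it cannot persist in a bounded region; and 2) for every positive local training time, the predictor converges exactly to the center of the clients' optimal predictors. The second result holds for ReLU networks on orthogonal inputs and for linear networks with strongly convex client losses. For wide linear networks it holds from almost every initialization. In a three-client example, centralized training attains accuracy $1-\varepsilon$ and FedAvg attains accuracy $\varepsilon$. For linear networks of width one, we also show that the effect can persist with a fixed number of arbitrarily small gradient steps.

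## 1 Introduction

Federated optimization seeks to minimize

$$F(x)=\sum_{i=1}^n\rho_if_i(x),\qquad \rho_i>0,\quad\sum_i\rho_i=1,\tag{1}$$

where only client $i$ can evaluate $f_i$. Its basic method is FedAvg [2].

Lei et al. [1] explain underfitting on non-iid data through the spread of the client optima around their center. They prove a lower bound on $F$, and they argue that the global model eventually oscillates in a bounded region around that center. Their bound applies equally to centralized training, so it does not say how much of the loss is caused by federation. For strongly convex models, this additional loss disappears as local training is shortened [3, 4, 5].

We determine the final loss exactly for two classes of two-layer networks. It equals the loss at the center of the client optima, however short the local training is. The reason is that averaging disagreeing models enlarges the output weights, which speeds up the next round of local training. Eventually each client solves its own problem within a single round.

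### 1.1 Theoretical conclusions

- **Lower Bound on Weight Growth (Theorem 3.1).** Disagreement on a dominant unit irreversibly increases its imbalance, for arbitrary data. A lasting gap between local and global loss forces the norm to reach $\Omega((T/\log T)^{1/4})$ within $T$ rounds.
- **Exact Limit for ReLU Networks (Theorem 4.1).** On orthogonal inputs, the predictions converge to the center of the client optima. The limit ignores how often each client sees each input.
- **Sharp Growth for Linear Networks (Theorem 4.2).** The same limit holds for general strongly convex losses. The weights grow as $\Theta(t^{1/4})$, so the exponent in the lower bound is optimal.
- **Finitely Many Local Steps (Theorem 4.3).** For width one and a large fixed number $K$ of local steps, the final predictor is generically within $e^{-\Omega(K)}$ of the center as the learning rate tends to zero.

The closest earlier result is due to Saunshi et al. [6], who proved weight growth for Reptile on one symmetric two-task linear problem. Appendix A gives a comparison.

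### 1.2 Research Setting

**Algorithm 1 (FedAvg with local gradient flow).** Fix $0<h_-\le h_+<\infty$. In round $t=0,1,\dots$:

1. Each client $i$ follows $\dot x=-\nabla f_i(x)$ from $x_t$ for any time in $[h_-,h_+]$ and returns $x_{t,i}$.
2. The server sets $x_{t+1}=\sum_i\rho_ix_{t,i}$.

The local times may differ between clients and rounds. Activations have the form $\phi(s)=\max(s,\alpha s)$ with $\alpha\in[0,1]$. Gradients are computed by backpropagation with any choice of $\phi'(0)\in[\alpha,1]$, and the results hold for every absolutely continuous solution. Norms are Euclidean or Frobenius. Define

$$H_t=\sum_i\rho_i\|x_{t,i}-x_{t+1}\|^2,\qquad \Lambda_t=\sum_i\rho_if_i(x_{t,i}).$$

Thus $H_t$ is the heterogeneity measure of [1] applied to the returned models, and $\Lambda_t$ is their mean local loss.

## 2 Basic Assumptions on Client Optima and Initialization

**Assumption 2.1 (Heterogeneity of Optimal Predictors).** The losses are $f_i(x)=g_i(u(x))$, where $u(x)$ is the predictor of the network. Each $g_i$ is $\mu$-strongly convex and $L$-smooth, with minimum value $0$ at $u_i^*$. Moreover,

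$$\mathcal H=\sum_i\rho_i\|u_i^*-\bar u\|^2>0,\qquad\text{where }\bar u=\sum_i\rho_iu_i^*.$$

We call $\bar u$ the center. This assumption is used throughout Section 4, but not in Section 3.

A *unit* $v=(a,w)$ is a hidden neuron that contributes $a\,\phi(\langle w,z\rangle)$ to a scalar output. Its input $z$ may be produced by arbitrary lower layers. Its *imbalance* is $Q(v)=a^2-\|w\|^2$.

Since $s\phi'(s)=\phi(s)$, backpropagation gives $a\dot a=\langle w,\dot w\rangle$. Local training therefore conserves $Q$, as is well known [7].

**Assumption 2.2 (Dominant Unit).** The unit satisfies $Q(v)>0$ at initialization.

This condition places no restriction on the scale of the initialization. It does exclude the usual default initializations of ReLU networks. Wide linear networks will not need it.

## 3 Lower Bound on Weight Growth from Client Disagreement

For a unit $v$, let $v_{t,i}$ be the copy returned by client $i$. Put $H_t(v)=\sum_i\rho_i\|v_{t,i}-v_{t+1}\|^2$ and $R_t(v)=\max_i\|v_{t,i}\|$.

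**Theorem 3.1 (Lower Bound on Imbalance).** A dominant unit keeps the sign of $a$, and in every round

$$Q(v_{t+1})\ge Q(v_t)\left(1+\frac{H_t(v)}{R_t(v)^2}\right).\tag{2}$$

Consequently,

$$\sum_{t<T}\frac{H_t(v)}{R_t(v)^2}\le\log_2\frac{\|v_T\|^2}{Q(v_0)}.\tag{3}$$

*Proof.* This is a quantitative form of the reverse triangle inequality in Minkowski space. Suppose $q=Q(v_t)>0$ and, by symmetry, $a>0$. By conservation and continuity, all returned copies have imbalance $q$ and lie in the convex cone $\{a>\|w\|\}$. Their average lies in this cone too.

Take two copies, with difference $d=(d_a,d_w)$ and midpoint $s=(s_a,s_w)$. Equality of their imbalances gives $d_as_a=\langle d_w,s_w\rangle$. By Cauchy–Schwarz,

$$-Q(d)\|s\|^2-Q(s)\|d\|^2=2\|d_w\|^2\|s_w\|^2-2d_a^2s_a^2\ge0.$$

Since $Q(s)>0$, we get $Q(d)\le0$, and then $Q(s)=q-Q(d)/4\ge q$. Hence $-Q(d)\ge q\|d\|^2/R_t(v)^2$. The variance identity for the quadratic form $Q$ now gives

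$$Q(v_{t+1})=q-\frac12\sum_{i,k}\rho_i\rho_kQ(v_{t,i}-v_{t,k})\ge q+\frac{qH_t(v)}{R_t(v)^2}.$$

For (3), take logarithms and use $H_t(v)\le R_t(v)^2$ together with $\log_2(1+y)\ge y$ on $[0,1]$. ∎

**Corollary 3.2 (Cost of a Persistent Loss Gap).** Consider a two-layer network with $m$ units, each of initial imbalance at least $q_0>0$. Let the inputs have norm at most one, and let each $f_i$ be half a mean squared error. If $\|x_{t,i}\|\le R$ for all $i$ and all $t<T$, then

$$\sum_{t<T}\Big(\sqrt{F(x_{t+1})}-\sqrt{\Lambda_t}\Big)_+^2\le mR^4\log_2(R^2/q_0).$$

*Proof.* On the ball of radius $R$, the output is $R$-Lipschitz in the parameters, and so is $\sqrt{f_i}$. Minkowski's inequality gives $\sqrt{F(x_{t+1})}\le\sqrt{\Lambda_t}+R\sqrt{H_t}$. Summing (3) over the units gives $\sum_{t<T}H_t\le mR^2\log_2(R^2/q_0)$. ∎

### 3.1 Results Analysis

The oscillatory region of [1] is a bounded set in which clients keep pulling the model toward different optima. By (3), a two-layer network with dominant units has no such region: if the returned models stay bounded, then $\sum_tH_t<\infty$.

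The proof of Theorem 3.1 concerns one round at a time. It therefore also allows arbitrary participation and aggregation weights in each round.

## 4 Convergence Theorems to the Center of Client Optima

This section treats ReLU networks, then linear networks, and finally discrete local steps. The proofs are in Appendix B. All three theorems assume full participation and no weight decay.

### 4.1 Theorem for ReLU Networks

Let $z_1,\dots,z_N$ be orthonormal inputs, such as one-hot encodings. Client $i$ sees $z_k$ with frequency $p_{ik}>0$ and label $y_{ik}$. Set

$$u_k(x)=\sum_{j=1}^ma_j\langle w_j,z_k\rangle_+,\qquad f_i(x)=\frac12\sum_kp_{ik}\big(u_k(x)-y_{ik}\big)^2.$$

Unit $j$ is *active* on $z_k$ if $\langle w_j,z_k\rangle>0$. Its *sign* is the sign of $a_j$.

**Theorem 4.1 (Exact Limit).** Suppose all units are dominant. Suppose also that, whenever $y_{ik}\ne0$, some unit with the sign of $y_{ik}$ is initially active on $z_k$. Then, for every $0<h_-\le h_+<\infty$,

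$$u_k(x_t)\to\sum_i\rho_iy_{ik},\qquad\Lambda_t\to0,\qquad H_t\to0,\qquad\|x_t\|\to\infty.$$

From the same initialization, the predictions of centralized gradient flow converge to the optimal values $\sum_i\rho_ip_{ik}y_{ik}\big/\sum_i\rho_ip_{ik}$.

With independent uniformly random signs and directions, the activity condition holds with probability at least $1-2N(3/4)^m$.

#### 4.1.1 The Role of Local Training Time

Suppose the vector $u$ is trained directly, with local time $h$. FedAvg then converges to

$$u_k=\frac{\sum_i\rho_i(1-e^{-hp_{ik}})y_{ik}}{\sum_i\rho_i(1-e^{-hp_{ik}})}.$$

This tends to the centralized optimum as $h\to0$, and to the center as $h\to\infty$. Theorem 4.1 shows that the network reaches the $h=\infty$ answer for every $h>0$.

#### 4.1.2 The Role of Data Frequencies

Take $n=N\ge3$, equal weights and $0<\varepsilon<1/2$. Client $i$ sees $z_i$ with frequency $1-\varepsilon$ and label $+1$. It sees each other input with frequency $\varepsilon/(n-1)$ and label $-1$. For $n=3$, Theorem 4.1 gives the following limits.

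| Method | Prediction on every input | Loss $F$ | Training accuracy |
|---|---|---|---|
| Centralized gradient flow | $1-2\varepsilon$ | $2\varepsilon(1-\varepsilon)$ | $1-\varepsilon$ |
| FedAvg, any local time | $-1/3$ | $(8-6\varepsilon)/9$ | $\varepsilon$ |

An almost perfect fit exists, and centralized training finds it. FedAvg ends with a larger loss than the zero predictor.

#### 4.1.3 How Far the Lower Bound Can Be Raised

Applied to predictors, the quadratic-growth argument behind [1, Theorem 3.1] gives $F\ge\mu\mathcal H/2$ for every model. For FedAvg, Theorem 4.1 replaces this bound by the identity

$$\lim_{t\to\infty}F(x_t)=\sum_i\rho_ig_i(\bar u)\in\Big[\frac{\mu\mathcal H}{2},\frac{L\mathcal H}{2}\Big].$$

In the example, $\mu=\varepsilon/(n-1)$, $L=1-\varepsilon$ and $\mathcal H=4(n-1)/n$. The optimal loss is at most $n\mu\mathcal H/2$, whereas the limiting loss of FedAvg is at least $(1-1/n)L\mathcal H/2$. The largest curvature can thus govern the federated loss even when the smallest curvature governs the optimal loss.

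### 4.2 Theorem for Linear Networks

Let $x=(a,W)\in\mathbb R^m\times\mathbb R^{m\times d}$ and $u(x)=W^\top a$. The $g_i$ are arbitrary functions satisfying Assumption 2.1. In particular, the clients may hold different, non-orthogonal inputs.

**Theorem 4.2 (Limit and Rates).** Suppose that at initialization

$$\langle a,\xi\rangle>\|W^\top\xi\|\quad\text{for some }\xi\in\mathbb R^m.\tag{4}$$

Then, for every $0<h_-\le h_+<\infty$,

$$\|u(x_t)-\bar u\|=O(t^{-1/2}),\qquad\|x_t\|=\Theta(t^{1/4}),\qquad H_t=\Theta(t^{-1/2}),\qquad\Lambda_t\to0.$$

The constants depend on the problem, the initialization and $h_\pm$.

Condition (4) holds if one unit is dominant. When $m>d$, it also holds for almost every initialization: take $\xi$ to be the component of $a$ orthogonal to the columns of $W$.

For least-squares clients with dominant units, the gap in Corollary 3.2 tends to a positive constant while $R=\Theta(T^{1/4})$. The dependence of that corollary on $R$ is therefore tight up to the logarithm.

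### 4.3 Theorem for Finitely Many Local Steps

Now let $x=(a,w)\in\mathbb R\times\mathbb R^d$, $u(x)=aw$ and $g_i(u)=\frac12(u-u_i^*)^\top A_i(u-u_i^*)$. Let $\mu$ and $L$ be the smallest and largest eigenvalues among the $A_i$. Each client takes $K\ge2$ gradient steps of size $\eta$ on $x$.

For $0<\gamma<2/L$, let $u^\gamma$ be the fixed point of FedAvg run directly on $u$ with $K$ steps of size $\gamma$. As $\gamma\to0$, it tends to the centralized optimum. Define

$$\Gamma(\gamma)=\sum_i\rho_i\,b_i^\top\psi(I-\gamma A_i)\,b_i,\qquad b_i=A_i(u^\gamma-u_i^*),$$

where

$$\psi(q)=\sum_{0\le j<k<K}q^{j+k}=\frac{q(1-q^{K-1})(1-q^K)}{(1-q)(1-q^2)}.$$

**Theorem 4.3 (Small Learning Rates).** Suppose $a_0>\|w_0\|$, and suppose $\Gamma(\gamma_+)<0$ for some $\gamma_+\in(0,2/L)$. For every $\delta>0$ and every sufficiently small $\eta>0$, the quantity $\gamma_t=\eta a_t^2$ satisfies, for all large $t$,

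$$1/L-\delta\le\gamma_t\le\gamma_+,\qquad\|u(x_t)-u^{\gamma_t}\|\le\delta.$$

In particular, with $\lambda=\max(1-\mu/L,\ \gamma_+L-1)<1$,

$$\limsup_{\eta\to0}\ \limsup_{t\to\infty}\|u(x_t)-\bar u\|\le\frac{\lambda^K}{1-\lambda^K}\sqrt{\mathcal H}.\tag{5}$$

*Role of $K$.* The hypothesis on $\Gamma$ holds in each of the following cases.

- **$L<2\mu$ and any $K\ge2$.** Every $\gamma_+\in(1/\mu,2/L)$ works, because $\psi<0$ on $(-1,0)$.
- **Any condition number and large $K$.** Assume that some $u_i^*-\bar u$ has a nonzero component along an eigenvector of $A_i$ with eigenvalue $L$. As $K\to\infty$, we have $u^\gamma\to\bar u$ and $\psi(q)\to q/((1-q)^2(1+q))$. The resulting limit of $\Gamma(\gamma)$ tends to $-\infty$ as $\gamma\uparrow2/L$. Hence a single $\gamma_+$ works for all large $K$, and (5) is exponentially small in $K$.

Two local steps already leave a bias. Take $d=1$, equal weights, curvatures $2,3$ and optima $-1,1$. The centralized optimum is $1/5$. For $K=2$ we have $u^\gamma=(2-5\gamma)/(10-13\gamma)$ and $\Gamma(1/2)<0$. As $\eta\to0$, the final predictor therefore approaches the interval $[-1/7,\,1/17]$.

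## Appendix A. Related Work: Client Drift and Network Parameterization

### A.1 Convex and Kernel Analyses

The fixed points of FedAvg and their dependence on the local learning rate are studied in [3, 4, 5]. The matrix $M(\gamma)$ in Appendix B.3 is the surrogate Hessian of Charles and Konečný [3]. For wide networks that stay near their initialization, Jian and Liu [8] show that width reduces the effect of heterogeneity. Our results concern fixed width and long times, with clients that have no common perfect fit.

### A.2 Training Dynamics of Two-Layer Networks

For conservation of imbalance in homogeneous networks, see Du, Hu and Lee [7]. Centralized ReLU training on orthogonal or weakly correlated inputs is analyzed in [9, 10]. The sign-preservation and local-descent argument in Step 1 of Appendix B.1 follows that line of work.

Saunshi et al. [6] study Reptile on a two-layer linear network with two opposite isotropic tasks, a special initialization and exact local minimization. Their dynamics reduce to two scalars on a hyperbola. They prove that interpolation makes one layer grow, and a fourth-root term appears in their bound. Theorem 3.1 extends this mechanism to arbitrary data and nonlinear units.

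Collins et al. [11] prove that FedAvg learns a shared linear representation, starting from a first layer of scale $\eta^{-1/2}$. In both [6] and [11], the clients have identical curvature, so the center coincides with the centralized optimum and the separation proved here cannot occur.

Khandelwal, Crawshaw and Liu [12] observe experimentally that the equilibrium sharpness of FedAvg scales inversely with the learning rate, which is consistent with Theorem 4.3. Discrepancies caused by averaging LoRA factors or shared heads are studied in [13, 14]. To our knowledge, convergence to the center for every local training time has not been shown before.

## Appendix B. Proofs

The positive constants $c,C$ may change from line to line and do not depend on $t$.

### B.1 Proof of Theorem 4.1

Write $w_{jk}=\langle w_j,z_k\rangle$. For the client under consideration, write $r_k=u_k-y_{ik}$. The flow is

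$$\dot w_{jk}=-p_{ik}r_ka_j\phi'(w_{jk}),\qquad\dot a_j=-\sum_kp_{ik}r_k(w_{jk})_+.$$

By Theorem 3.1, signs never change, and $a_j^2\ge q_0>0$ and $\|w_j\|<|a_j|$ at all times.

A negative $w_{jk}$ never moves, and a nonnegative one never becomes negative. Hence $(w_{jk})_+$ commutes with averaging. In particular, a unit that is active on $z_k$ in some $x_{t,i}$ is active on $z_k$ in $x_{t+1}$.

The difference between $\sum_i\rho_iu(x_{t,i})$ and $u(x_{t+1})$ is then the sum over $j$ of the covariances of $a_j$ and $((w_{jk})_+)_k$. Its norm is at most $H_t/2$, so

$$\|u(x_{t+1})-\bar u\|\le C\sqrt{\Lambda_t}+H_t/2.\tag{6}$$

We will use the following observation twice.

**(O)** Fix a set of positive units, at least one of which is active on $z_k$ at the start of a round. If $s$ is the first time at which none of them is active on $z_k$, then $r_k(s)\ge0$.

Indeed, if $r_k(s)<0$, their coordinates $w_{jk}$ are nondecreasing just before $s$, so an active one remains active. The symmetric statement holds for negative units.

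**Step 1: local descent.** Suppose $y_{ik}>0$ and a positive unit is active on $z_k$ at the start of a round. If all positive units became inactive during the training of client $i$, we would have $u_k\le0<y_{ik}$ at that moment, contradicting (O). So one is active throughout, and one is active after averaging. By induction, this holds in every round.

Negative labels are symmetric. If $y_{ik}=0$ and $r_k\ne0$, some unit is clearly active. Thus, whenever $r_k\ne0$, some unit is active on $z_k$.

Since $\dot w_{jk}=0$ almost everywhere on $\{w_{jk}=0\}$, the chain rule holds almost everywhere and gives

$$\dot f_i=-\|\dot x\|^2\le-q_0\sum_kp_{ik}^2r_k^2\le-c_0f_i\tag{7}$$

for some $c_0>0$. The same argument applies to $F-\min F$, because each nonzero optimal prediction has the sign of one of the labels on that input. This proves the centralized claim.

By (7) and Cauchy–Schwarz, a client starting at loss $f$ travels at most $\sqrt{sf}$ in time $s$. Hence $H_t\le h_+F(x_t)$. Also $\Lambda_t\le F(x_t)$, so (6) gives

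$$F(x_{t+1})\le C(1+F(x_t))^2.\tag{8}$$

**Step 2: the loss is bounded infinitely often.** Along the flow,

$$\frac{d}{ds}\|x\|^2=-4\sum_kp_{ik}r_ku_k\le C-4f_i.$$

Since $\|x_{t+1}\|^2=\sum_i\rho_i\|x_{t,i}\|^2-H_t$, it follows that

$$H_t+4h_-\Lambda_t\le\|x_t\|^2-\|x_{t+1}\|^2+Ch_+.$$

Summing over $t$ shows that $\liminf(H_t+\Lambda_t)<\infty$. By (6), $\liminf F(x_t)<\infty$.

**Step 3: clients quickly undo the averaging.** We claim that for all $M,\epsilon>0$ there are $J$ and $t_0$ such that

$$t\ge t_0\ \text{ and }\ F(x_t)\le M\quad\Longrightarrow\quad\Lambda_{t+J}+H_{t+J}\le\epsilon.\tag{9}$$

Put $\theta=e^{-c_0h_-/2}$, and choose $J\ge1$ with $n(1+h_+)\theta^{J-1}M<\epsilon$. Suppose (9) fails along a sequence $t\to\infty$. Below, $o(1)$ refers to this sequence.

By (8), all losses and displacements in rounds $t,\dots,t+J$ are uniformly bounded. After passing to a subsequence, each unit is of one of two kinds:

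- *small* units stay uniformly bounded throughout these rounds;
- *large* units satisfy $|a_j|\ge A$ throughout these rounds, where $A\to\infty$.

If there are no large units, take any $A\to\infty$. Put $\delta=1/A$.

The imbalance of a small unit is nondecreasing and bounded along a subsequence, so it converges. By (2), the clients' copies of that unit differ by $o(1)$ at the end of each of these rounds.

Fix a client $i$ and $\tau\in\{t,\dots,t+J-1\}$. Consider its trajectory starting from $x_{\tau+1}$, and let $\beta_k$ be the contribution of the small units to $u_k$. The trajectory moves by $O(\sqrt\delta)$ up to time $\delta$, so

$$\beta_k(s)=\beta_k(x_{\tau,i})+o(1)\quad\text{uniformly for }0\le s\le\delta.\tag{10}$$

By (7), there is a time $s\in(0,\delta)$ at which the flow equation holds and $\|\dot x(s)\|^2=O(1/\delta)$. We show that, for every $k$,

$$|r_k(s)|\le|r_k(x_{\tau,i})|+o(1).\tag{11}$$

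If a large unit is active on $z_k$ at time $s$, then $p_{ik}|r_k(s)|A\le\|\dot x(s)\|=O(\sqrt A)$, so $r_k(s)=o(1)$.

Otherwise $u_k(s)=\beta_k(s)$. By symmetry, suppose $\beta_k(s)\le y_{ik}$. There are two cases.

- No large positive unit is active on $z_k$ in $x_{\tau,i}$. Then $u_k(x_{\tau,i})\le\beta_k(x_{\tau,i})$, and (10) gives (11).
- Some large positive unit is active on $z_k$ in $x_{\tau,i}$, and hence in $x_{\tau+1}$. Let $s'\le s$ be the first time at which none is active. By (O), $y_{ik}\le u_k(s')\le\beta_k(s')$. Then (10) gives $r_k(s)=o(1)$.

This proves (11). The client's loss at time $\delta$ is therefore at most $f_i(x_{\tau,i})+o(1)$. By (7), the rest of the round multiplies this loss by at most $\theta$.

Starting from $f_i(x_{t,i})\le M/\rho_i$, we find that the loss at time $\delta$ in round $t+J$ is at most $\theta^{J-1}M/\rho_i+o(1)$. The squared displacement in that round is then at most $h_+\theta^{J-1}M/\rho_i+o(1)$. Hence

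$$\Lambda_{t+J}+H_{t+J}\le n(1+h_+)\theta^{J-1}M+o(1).$$

This contradiction proves (9).

**Step 4: conclusion.** Choose $M>\liminf F(x_t)$ so large that $\Lambda_t+H_t\le1$ implies $F(x_{t+1})\le M$. This is possible by (6).

Applying (9) repeatedly with $\epsilon=1$ gives $F(x_t)\le M$ along an infinite arithmetic progression. By (8), $\sup_tF(x_t)<\infty$. Now apply (9) with this supremum and arbitrary $\epsilon$. We obtain $\Lambda_t+H_t\to0$, and (6) gives $u(x_t)\to\bar u$.

Finally, suppose $x_{t+1}$ were bounded along a subsequence. Then $H_t\to0$ would give $u(x_{t,i})\to\bar u$ along it. But $\Lambda_t\to0$ gives $u(x_{t,i})\to u_i^*$, which contradicts $\mathcal H>0$. ∎

### B.2 Proof of Theorem 4.2

**Step 1: a basis of dominant units.** The flow is $\dot a=-W\nabla g_i$ and $\dot W=-a\nabla g_i^\top$. For each $\xi$, the pair $v^\xi=(\langle a,\xi\rangle,W^\top\xi)$ is linear in $x$, and the flow conserves $Q(v^\xi)$. The proof of Theorem 3.1 therefore applies to $v^\xi$.

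Let $\Xi$ be the open cone of vectors satisfying (4) at initialization. Every $\xi\in\Xi$ satisfies (4) at all later local and global states. Choose a basis $\xi_1,\dots,\xi_m\in\Xi$ and write $v^j=v^{\xi_j}$. Equivalence of norms gives, along the whole run,

$$\|x\|^2\asymp\sum_j\|v^j\|^2\asymp\|a\|^2\ge c,\qquad H_t\asymp\sum_jH_t(v^j).$$

Put $e_i=\sqrt{f_i}$ and $E_t=\max_ie_i(x_t)$. Then $\sqrt{\mu\mathcal H/2}\le E_t\le C\|x_t\|^2$. We have $\dot f_i=-\|\dot x\|^2$ and $\|\dot x\|\ge\|a\|\|\nabla g_i\|\ge c\|x\|e_i$. Within a round, this gives

$$\dot e_i\le-c\|x\|^2e_i,\qquad\int\|x\|\|\dot x\|\,ds\le CE_t.\tag{12}$$

In particular, $\|x\|^2$ changes by at most $CE_t$ during local training, so all states in round $t$ have norm at most $C\|x_t\|$. Also, $e_i(x_{t,i})\le\theta E_t$ for a fixed $\theta<1$. Since $\sqrt{g_i}$ is Lipschitz,

$$E_{t+1}\le\max_ie_i(x_{t,i})+C\|x_t\|\sqrt{H_t}.\tag{13}$$

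**Step 2: the weights diverge.** Suppose $\|x_t\|\le M$ infinitely often. Then each $Q(v^j_t)$ converges, and (2) gives $H_t/\|x_t\|^2\to0$.

For fixed $J$, the norms in the $J$ rounds following such a time are at most $C^JM$. Iterating (13) along these times gives $E_{t+J}\le C\theta^JM^2+o(1)$. For large $J$, this contradicts the lower bound on $E_{t+J}$. Hence $\|x_t\|\to\infty$.

**Step 3: the predictor converges.** Inequality (6) holds here too, because $u$ is bilinear. Convexity and smoothness give

$$\frac{d}{ds}\|x\|^2=-4\langle\nabla g_i,u\rangle\le-4f_i+4\|u_i^*\|\sqrt{2Lf_i}\le C-2f_i.$$

As in Step 2 of Appendix B.1, it follows that $\liminf E_t<\infty$.

Choose $M$ larger than both $\liminf E_t$ and $\max_i\sqrt{g_i(\bar u)}$. If $t$ is large and $E_t\le M$, then $\|x\|\asymp\|x_t\|$ throughout the round. By (12) and (6),

$$e_i(x_{t,i})\le Me^{-c\|x_t\|^2},\qquad H_t\le\frac{C}{\|x_t\|^2},\qquad\|u(x_{t+1})-\bar u\|\le\frac{C}{\|x_t\|^2}.\tag{14}$$

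Thus $E_{t+1}\le M$. By induction, (14) holds for all large $t$. Combining it with (13) and the lower bound on $E_{t+1}$ gives $H_t\ge c/\|x_t\|^2$.

**Step 4: the growth rate.** The predictors are now bounded, so (12) gives

$$\|x_{t,i}\|^2-\|x_t\|^2\le C\int\|\nabla g_i\|\,ds\le C\int\frac{\|\dot x\|}{\|x\|}\,ds\le\frac{C}{\|x_t\|^2}.$$

By convexity of the squared norm, $\|x_{t+1}\|^2\le\|x_t\|^2+C/\|x_t\|^2$. Hence $\|x_t\|^4=O(t)$.

For the lower bound, fix $j$ and a late state $x_t=(a,W)$. Choose a unit vector $\nu$ with $\langle W^\top\xi_j,\nu\rangle=\|W^\top\xi_j\|$, and put $b=a-W\nu$.

We have $\langle b,\xi\rangle\ge0$ on $\Xi$, which contains a fixed ball around $\xi_j$. Therefore $\langle b,\xi_j\rangle\ge c\|b\|$. Moreover, $\langle a,b\rangle=\|a\|^2-\langle u,\nu\rangle\ge\|a\|^2/2$, so $\|b\|\ge\|a\|/2$. It follows that

$$Q(v_t^j)\ge\big(\langle a,\xi_j\rangle-\|W^\top\xi_j\|\big)^2=\langle b,\xi_j\rangle^2\ge c\|x_t\|^2.$$

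Thus $S_t=\sum_jQ(v_t^j)\asymp\|x_t\|^2$, and (2) gives $S_{t+1}-S_t\ge cH_t\ge c'/S_t$. Hence $S_t^2=\Omega(t)$ and $\|x_t\|=\Theta(t^{1/4})$. The remaining claims follow from Step 3. ∎

### B.3 Proof of Theorem 4.3

Constants in this proof may depend on $K$ but not on $\eta$. We may assume $\delta<1/L$. For a state $(a,w)$, write $u=aw$, $\gamma=\eta a^2$ and $Q=a^2-\|w\|^2$. Define

$$M(\gamma)=\sum_i\rho_i\sum_{k<K}(I-\gamma A_i)^kA_i,\qquad G=M(\gamma)(u-u^\gamma),\qquad V=\tfrac12\langle G,u-u^\gamma\rangle.$$

We have $\gamma M(\gamma)=I-\sum_i\rho_i(I-\gamma A_i)^K$ and $M(0)=K\sum_i\rho_iA_i$. Hence $M(\gamma)\succeq cI$ and $\|\gamma M(\gamma)\|\le2-c$ on $[0,\gamma_+]$. The point $u^\gamma$ extends smoothly to a neighborhood of this interval.

Call a state *admissible* if $Q\ge Q_0/2$, $\gamma\le\gamma_+$ and $V\le\bar V$. Here $\bar V$ is one plus the maximum of $V$ at $u=a_0w_0$ over $\gamma\in[0,\gamma_+]$. At an admissible state with $a>0$,

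$$u=O(1),\qquad a\ge c,\qquad w=O(1/a),\qquad Q\asymp a^2,\qquad\eta=O(\gamma).$$

We estimate one round from such a state and mark its result by $+$.

**Step 1: the predictor.** Fix client $i$ and index its local states by $k$. Put $d_k=A_i(a_kw_k-u_i^*)$. The local increments are

$$\Delta_k=-\eta\big(\langle w_k,d_k\rangle,\ a_kd_k\big).$$

Since $\eta a=O(1/a)$, induction on $k\le K$ gives

$$a_k=a+O(\eta/a),\qquad w_k=w+O(\eta a),\qquad d_k=O(1).$$

In particular, $a$ stays positive. Expanding the product $a_{k+1}w_{k+1}$ yields

$$u_{k+1}=u_k-(\gamma I+\eta ww^\top)d_k+O(\eta^2),$$

and hence $d_k=(I-\gamma A_i)^kd_0+O(\eta)$. The covariance of $a_K$ and $w_K$ across clients is $O(\eta^2)$, so

$$u^+=u-(\gamma I+\eta ww^\top)G+O(\gamma\eta),\qquad\gamma^+=\gamma+O(\eta^2).$$

Expanding $V$ and discarding the term $-\eta\langle w,G\rangle^2$ gives

$$V^+\le V-\gamma\|G\|^2+\tfrac12\gamma^2\langle G,M(\gamma)G\rangle+O(\gamma\eta)\le(1-c\gamma)V+C\gamma\eta.$$

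As long as the preceding states are admissible, it follows that

$$V_t\le(1-c\eta)^tV_0+C\eta\le\bar V.\tag{15}$$

**Step 2: the imbalance.** Let $B$ be the symmetric bilinear form of $Q$. Each increment is $B$-orthogonal to the state at which it is computed. Hence $B(x,\Delta_k)=-\sum_{j<k}B(\Delta_j,\Delta_k)$, and

$$Q^+=Q-2\sum_i\rho_i\sum_{j<k}B(\Delta_j,\Delta_k)+Q(x^+-x).$$

Using $d_k=d_0+O(\gamma)$ and $\gamma\|w\|^2=O(\eta)$, we obtain

$$\begin{aligned}-\eta^{-2}B(\Delta_j,\Delta_k)&=a^2\langle d_j,d_k\rangle-\langle w,d_j\rangle\langle w,d_k\rangle+O(\eta)\\&=Q\,\langle d_j,d_k\rangle+\big(\|w\|^2\|d_0\|^2-\langle w,d_0\rangle^2\big)+O(\eta).\end{aligned}$$

The term in parentheses lies in $[0,C/a^2]$. Step 1 also gives $\|x^+-x\|=O(\eta a(\sqrt V+\eta))$. Replacing $u$ by $u^\gamma$ changes each $\langle d_j,d_k\rangle$ by $O(\sqrt V)$. Therefore

$$\frac{Q^+}{Q}=1+\eta^2\Big(2\Gamma(\gamma)+D+O(\sqrt V+\eta)\Big),\qquad0\le D\le\frac{C}{a^4}.\tag{16}$$

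**Step 3: the long-time behavior.** During the first $\lceil\eta^{-3/2}\rceil$ rounds, (16) changes $Q$ by a factor $1+O(\sqrt\eta)$. These states are therefore admissible. Afterwards, (15) gives $V=O(\eta)$.

On $[0,1/L-\delta/2]$ we have $\Gamma\ge c$, because $\psi(q)\ge q$ for $q\ge0$ and $\sum_i\rho_i\|b_i\|^2\ge\mu^2\mathcal H$. By continuity, $\Gamma\le-c$ on some interval $[\gamma_+-\delta',\gamma_+]$, where also $D=O(\eta^2)$. For small $\eta$, (16) then shows:

- $Q$ grows by a factor of at least $1+c\eta^2$ whenever $\gamma\le1/L-\delta/2$;
- $Q$ decreases whenever $\gamma\in[\gamma_+-\delta',\gamma_+]$.

The quantity $\eta Q=\gamma+O(\eta)$ changes by $O(\eta^2)$ per round. By induction, all states are admissible. Moreover, $\eta Q$ eventually exceeds $1/L-3\delta/4$ and afterwards stays above $1/L-\delta$. Since $\gamma\ge\eta Q$ and $V=O(\eta)$, the first claim follows.

Finally, $\|I-\gamma A_i\|_{\rm op}\le\lambda$ for $\gamma\in[1/L,\gamma_+]$. The fixed-point equation

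$$u^\gamma-\bar u=\sum_i\rho_i(I-\gamma A_i)^K(u^\gamma-u_i^*)$$

gives $\|u^\gamma-\bar u\|\le\lambda^K(\|u^\gamma-\bar u\|+\sqrt{\mathcal H})$. Rearranging and letting $\delta\to0$ proves (5). ∎

## References

[1] Z. Lei, Q. Yang, P. Qiu, G. Zhang, Y. Ma, J. Liu. Why federated optimization fails to achieve perfect fitting? A theoretical perspective on client-side optima. arXiv:2511.00469, 2025.

[2] B. McMahan, E. Moore, D. Ramage, S. Hampson, B. Agüera y Arcas. Communication-efficient learning of deep networks from decentralized data. AISTATS, 2017.

[3] Z. Charles, J. Konečný. Convergence and accuracy trade-offs in federated learning and meta-learning. AISTATS, 2021.

[4] G. Malinovsky, D. Kovalev, E. Gasanov, L. Condat, P. Richtárik. From local SGD to local fixed-point methods for federated learning. ICML, 2020.

[5] P. Mangold, A. Durmus, A. Dieuleveut, S. Samsonov, E. Moulines. Refined analysis of federated averaging's bias and federated Richardson–Romberg extrapolation. AISTATS, 2025.

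[6] N. Saunshi, Y. Zhang, M. Khodak, S. Arora. A sample complexity separation between non-convex and convex meta-learning. ICML, 2020.

[7] S. Du, W. Hu, J. Lee. Algorithmic regularization in learning deep homogeneous models: layers are automatically balanced. NeurIPS, 2018.

[8] L. Jian, D. Liu. Widening the network mitigates the impact of data heterogeneity on FedAvg. arXiv:2508.12576, 2025.

[9] E. Boursier, L. Pillaud-Vivien, N. Flammarion. Gradient flow dynamics of shallow ReLU networks for square loss and orthogonal inputs. NeurIPS, 2022.

[10] L. Dana, F. Bach, L. Pillaud-Vivien. Convergence of shallow ReLU networks on weakly interacting data. 2025.

[11] L. Collins, H. Hassani, A. Mokhtari, S. Shakkottai. FedAvg with fine tuning: local updates lead to representation learning. NeurIPS, 2022.

[12] A. Khandelwal, M. Crawshaw, M. Liu. How edge of stability hinders SCAFFOLD in federated optimization. arXiv:2608.25873, 2026.

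[13] H. Peng, H. Yu, X. Li, Q. Yang. Why federated LoRA fails under data heterogeneity. arXiv:2602.01746, 2026.

[14] C. Ma, T. Obuchi. Understanding head geometry and dynamics in federated regression through a natural solution selection rule: an unconstrained feature model analysis. arXiv:2609.39464, 2026.
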